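# Secure Modular Hashing with Public Projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—Secure Modular Hashing maps a vector in $\mathbb R^N$ to $J$ random projections, quantized at resolution $\delta$ and reduced modulo $k$. Its authors asked whether the projections can be published while only the biases stay private, and what role $k$ then plays. We study this for two vectors hashed with one key, whose difference has a uniformly random direction. An unbounded observer detects distances up to $\delta\exp((\ln k-\frac12+o(1))J/N)$ and no further, when $k$ is fixed, $N\to\infty$ and $J\gg N\ln\ln J$. For efficient observers and $k=2$, we give a reduction from Learning With Errors (LWE) with $\pm1$ secrets in dimension $n$. Its modulus and inverse noise rate are fixed polynomials in $n$ for all $J\le2^n$. If that problem takes time $2^{n^{1-o(1)}}$ and $(\ln J)^{1+\Omega(1)}\le N\le J^{O(1)}$, efficient observers detect distances only up to $\delta(\ln J)^{1/2+o(1)}$. The exponent $1/2$ is optimal. For $k\ge3$ we prove that the method fails, and we obtain only a reduction whose noise rate shrinks with $J$.**

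## I. Introduction

Bob holds the hashes of two of Alice's vectors. He should be able to estimate their distance if it is small, and should learn nothing if it is large. The Secure Modular Hash (SMH) of Jiménez, Raj, Portelo and Trancoso [1], which builds on [2], achieves this when its whole key is secret. Bob's reach, or *radius*, then grows only like $\sqrt{\ln J}$ with the number of hashes $J$.

Now suppose that Bob knows the projections, as he would if many users shared them. The conclusion of [1] asks whether the hash survives this, whether the biases can be released too, and how the modulus $k$ matters. A Bob who knows the projections can test any guess for the difference of the two vectors. Some uncertainty about that difference is therefore necessary, and we take its direction to be random.

We first show that the information theoretic guarantee deteriorates badly. The radius becomes exponential in $J/N$, the number of measurements per coefficient, with exponent exactly $\ln k-\frac12$ (Theorem 1). The proof uses the standard method of channel resolvability [3]. Related exponential behavior for known keys appears in [4], and mutual information formulas for generalized linear models appear in [5].

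Our main result is that, for $k=2$, an efficient Bob gains almost nothing from the projections unless LWE [6] can be solved quickly (Theorem 2 and its Corollary).

The closest earlier work concerns continuous LWE, in which one sees Gaussian projections modulo 1 with added Gaussian noise. Bruna, Regev, Song and Tang [7] introduced it and proved it hard under lattice assumptions. Gupte, Vafa and Vaikuntanathan [8] derived it from LWE, and Song, Zadik and Bruna [9] applied it to noisy periodic neurons. A recent preprint [10] connects LWE to learning from modular bits through modulus switching.

SMH, however, contains no Gaussian noise. The usual remedy is to make the LWE noise so small that rounding hides it [11], [12]. The noise rate must then decrease polynomially in $J$. Lattice reduction solves such instances in time $2^{\tilde O(n/\log J)}$, so this route certifies no radius below roughly $\delta\ln J$.

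We remove the dependence on $J$, which brings the radius down to the optimal $\delta(\ln J)^{1/2+o(1)}$. The idea is that one LWE secret yields continuous samples at *every* high frequency, all with the same noise. We show that the law of the binary hash is, up to an exponentially small error, a positive mixture of such samples over unboundedly many frequencies. The argument uses the private biases, and it does not address the corresponding open problem for deterministic rounding.

Section II sets up the problem, Section III proves the main results, and Section IV applies them.

## II. Hashing with Public Projections

**Definition** [1]**:** The hash $\mathbf Q(x)\in(\mathbb Z/k)^J$ of $x\in\mathbb R^N$ has coordinates

$$Q^i(x)=\lfloor\varphi_i^\top x+U_i\rfloor \pmod k,\tag{1}$$

where the $\varphi_i\sim\mathcal N(0,\delta^{-2}I_N)$ and $U_i\sim\mathrm{unif}(0,k)$ are independent. We write $\Phi=(\varphi_i)$ and $\mathbf U=(U_i)$.

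Alice's vectors are independent of the key and satisfy

$$x_1-x_2=v=v_0+rw,$$

where $w$ is uniform on the unit sphere of a subspace $V\subseteq\mathbb R^N$. Bob may know $x_2$, $v_0$, $r$ and $V$. In the *isotropic case*, $v_0=0$ and $V=\mathbb R^N$, so $r$ is the distance between the vectors.

Bob's *real view* is $(\Phi,\mathbf Q(x_1),\mathbf Q(x_2))$. In the *ideal view*, the hashes are replaced by independent uniform strings. The *advantage* of a test is the absolute difference between its acceptance probabilities on the two views. If all tests in some class have small advantage at two distances, they cannot tell those distances apart.

Given $\varphi$, the number $\varphi^\top x_2+U$ is uniform modulo $k$, so its integer and fractional parts are independent. Put $Z=Q(x_1)-Q(x_2) \bmod k$. Then $Q(x_2)$ is uniform and independent of $(\varphi,Z)$. Moreover, $Z$ is obtained by rounding $\xi=\varphi^\top v$ up with probability equal to its fractional part $\{\xi\}$, and down otherwise. By Poisson summation, the law of $Z$ is

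$$W(z|\xi)=\sum_{m\equiv z\ (k)}(1-|\xi-m|)_+=\frac1k\sum_{l\in\mathbb Z}\mathrm{sinc}^2(l/k)\,e^{2\pi\mathrm i\,l(\xi-z)/k},\tag{2}$$

with $\mathrm{sinc}\,t=\sin(\pi t)/(\pi t)$. Bob's view therefore amounts to $J$ pairs $(\varphi_i,Z_i)$. For $k=2$, Equation 2 can be written as

$$W(z|\xi)=\sum_{j\ge1\text{ odd}}\frac{8}{\pi^2j^2}\,\sin^2\!\Big(\pi j\,\frac{\xi+1-z}{2}\Big),\tag{3}$$

and the weights $8/(\pi j)^2$ sum to 1.

**Definition:** In $\mathrm{LWE}(n,q,\alpha)$, a secret $s$ is drawn uniformly from $\{\pm1\}^n$. A sample is a pair $(a,b)$, where $a$ is uniform in $(\mathbb Z/q)^n$ and

$$b=a^\top s/q+\nu \pmod 1,\qquad \nu\sim\mathcal N(0,\alpha^2).$$

The task is to distinguish such samples from *null* samples, in which $b$ is uniform and independent of $a$.

This small-secret problem is related to standard LWE in [13], [14]. We call its parameters *admissible* if

$$e^{-n}\le\alpha\le\frac1{50\sqrt n},\qquad q\ge n/\alpha .$$

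As is customary for continuous LWE, we describe reductions with exact real numbers. They are understood to run at a precision polynomial in $n$ and the bit length of the data.

## III. Properties of the Hash with Public Projections

### A. The radius of an unbounded observer

**Theorem 1.** Fix $k\ge2$, put $C_k=\ln k-\frac12$, and fix $\epsilon\in(0,C_k)$. In the isotropic case, let $\Delta$ be the total variation distance between the real and ideal views. There is a constant $B=B(k,\epsilon)$ such that, as $J\to\infty$ and uniformly in $N\ge2$,

- (a) $\Delta\to1$ if $r\le(\delta/B)\,e^{(C_k-\epsilon)J/N}$;
- (b) $\Delta\to0$ if $r\ge\delta k\sqrt{\ln J}\;e^{(C_k+\epsilon)J/(N-1)}$.

*Proof:* Let $H$ be the binary entropy function in nats. In the real view,

$$\mathbb E\ln(kW(Z|\xi))=\ln k-\mathbb E H(\{\xi\}).$$

We have $\int_0^1H=\frac12$. For integers $m\ge1$, integrating by parts twice gives

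$$\int_0^1H(u)\cos(2\pi mu)\,du=(2\pi m)^{-2}\int_0^1H''(u)(1-\cos2\pi mu)\,du\le0.$$

Since $\xi$ is a centered Gaussian, it follows that $\mathbb EH(\{\xi\})\le\frac12$. This expectation tends to $\frac12$ as $r/\delta\to\infty$. Below, $\mathbb E_0$ denotes expectation in the ideal view.

(a) Put $W_\eta=(1-\eta)W+\eta/k$, with $\eta>0$ so small that $\eta-\ln(1-\eta)\le\epsilon/4$. The function $\ln(kW_\eta(z|\cdot))$ is bounded and $(k/\eta)$-Lipschitz. Define

$$M_u=\prod_i kW_\eta(Z_i|\varphi_i^\top u).$$

If $\|u-v\|\le\delta\eta^2/k$, the logarithm of each factor has mean at least $C_k-\epsilon/4$ in the real view. By Chebyshev's inequality, $M_u\ge e^{(C_k-\epsilon/2)J}$ with probability tending to 1.

Take $B=3k/\eta^2$. The ball of radius $r$ has a $(\delta\eta^2/k)$-net with at most $\max(1,Br/\delta)^N\le e^{(C_k-\epsilon)J}$ points. Since $\mathbb E_0M_u=1$, in the ideal view some net point reaches the same threshold with probability at most $e^{-\epsilon J/2}$.

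(b) Let $L_v=\prod_ikW(Z_i|\varphi_i^\top v)$, so that the likelihood ratio of the two views is $L=\mathbb E_vL_v$. Truncate it to

$$\tilde L=\mathbb E_v\big[L_v\,\mathbb I(L_v\le e^{(C_k+\epsilon/2)J})\big].$$

In the real view, $\ln(kW(Z|\xi))$ has bounded variance and mean tending to $C_k$. Hence $\mathbb E_0\tilde L\to1$.

Let $v'$ be an independent copy of $v$. Put $D=\min\|v\pm v'\|$ and $D_1=\delta k\sqrt{\ln J}\le r$. A spherical cap of chordal radius $\theta\le1$ has measure at most $\theta^{N-1}/2$, so

$$\mathbb P(D\le D_1)\le(D_1/r)^{N-1}\le e^{-(C_k+\epsilon)J}.$$

These pairs contribute at most $e^{-\epsilon J/2}$ to $\mathbb E_0\tilde L^2$.

If $D>D_1$, then $\|lv+l'v'\|\ge D_1$ for all integers $(l,l')\ne(0,0)$. Indeed, the norm is at least $r$ when $|l|\ne|l'|$, and at least $D$ otherwise. Equation 2 and the identity $\sum_l\mathrm{sinc}^2(l/k)=k$ now give

$$\mathbb E_0L_vL_{v'}\le\big(1+k^2e^{-2\pi^2D_1^2/(\delta k)^2}\big)^J=\big(1+k^2J^{-2\pi^2}\big)^J\to1 .$$

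Thus $\mathbb E_0\tilde L^2\le1+o(1)$, and so $\mathbb E_0|\tilde L-1|\to0$. Finally, $\mathbb E_0|L-\tilde L|=1-\mathbb E_0\tilde L\to0$. ∎

The test in part (a) searches an exponentially large net. We next ask what Bob can do efficiently.

### B. The binary hash is as secure as LWE

**Theorem 2.** Let $k=2$, let $(n,q,\alpha)$ be admissible, and suppose that

$$\dim V\ge n,\qquad r\ge\frac\delta2\sqrt{n\ln(5n)}.$$

For every $J$ and $v_0$, a test with advantage $\epsilon$ against the hash yields a test with advantage at least $\epsilon-O(J4^{-n})$ against $\mathrm{LWE}(n,q,\alpha)$. The new test uses $200(J+n)$ samples, runs the old test once, and spends polynomial time on each sample. The implied constant is absolute.

In particular, $\alpha=1/(50\sqrt n)$ and $q=\lceil50n^{3/2}\rceil$ serve for all $J\le2^n$, with error $O(2^{-n})$.

The proof needs two lemmas. The first produces continuous samples at any sufficiently high frequency. It is a variant of the reduction in [8], with a rejection step that makes the projections exactly Gaussian.

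**Lemma 1.** Let $(n,q,\alpha)$ be admissible and put $\beta=\sqrt2\alpha$. Let $O:\mathbb R^n\to\mathbb R^N$ be a linear isometry, and put $w=Os/\sqrt n$. There is an efficient procedure that takes $O$, one sample, and any $\rho\ge\frac\delta4\sqrt{n\ln(5n)}$, and behaves as follows up to total variation error $O(e^{-3n})$.

It fails with probability $\frac12$. Otherwise it returns $(\varphi,b)$ with $\varphi\sim\mathcal N(0,\delta^{-2}I_N)$. On an LWE sample,

$$b=\rho\,\varphi^\top w+\nu'\pmod1,$$

where $\nu'\sim\mathcal N(0,\beta^2)$ is independent of $\varphi$. On a null sample, $b$ is uniform and independent of $\varphi$.

*Proof:* Draw $u\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma^2=\alpha^2/n$, and put $a'=a/q+u \bmod \mathbb Z^n$. On an LWE sample, $b=a'^\top s+\nu'$ modulo 1, where $\nu'=\nu-u^\top s$. The law of $(a',\nu')$ on the torus has Fourier coefficient

$$\mathbb I(\mu\in q\mathbb Z^n)\,\exp\big(-2\pi^2\sigma^2(\|\mu-ls\|^2+\|ls\|^2)\big)$$

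at $(\mu,l)\in\mathbb Z^n\times\mathbb Z$. The terms with $\mu=0$ describe a uniform $a'$ and an independent $\nu'\sim\mathcal N(0,\beta^2)$.

To bound the other terms, note that $\|\mu-ls\|^2+\|ls\|^2$ is at least $\|\mu\|^2/2$ and at least $nl^2$. It is therefore at least $\|\mu\|^2/4+nl^2/2$. Since $\sigma^2q^2\ge n$, the terms with $\mu\ne0$ sum to at most

$$\Big(\sum_le^{-\pi^2\alpha^2l^2}\Big)\Big(\Big(\sum_je^{-\pi^2nj^2/2}\Big)^n-1\Big)=O\big(\alpha^{-1}ne^{-\pi^2n/2}\big)=O(e^{-3n}).$$

The same sum bounds the distance of $a'$ from uniform in the null case. From now on we treat $a'$ as exactly uniform, and as independent of $\nu'$ in the LWE case.

Put $\kappa=\rho/(\delta\sqrt n)$, and let $\vartheta$ be the density of $\mathcal N(0,\kappa^2I_n)$ modulo $\mathbb Z^n$. Since $e^{-2\pi^2\kappa^2}\le1/(5n)$,

$$\vartheta\le\Big(\sum_je^{-2\pi^2\kappa^2j^2}\Big)^n\le\Big(1+\frac1{2n}\Big)^n<2.$$

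Continue with probability $\vartheta(a')/2$, and fail otherwise. The failure probability is $\frac12$, and on success $a'$ has density $\vartheta$.

Draw $y$ from $\mathcal N(0,\kappa^2I_n)$ conditioned on $y\equiv a'\pmod{\mathbb Z^n}$. Then $y$ is exactly Gaussian, and $y^\top s\equiv a'^\top s \pmod 1$ because $s$ is integral. Return $b$ together with

$$\varphi=(Oy/\kappa+y^\perp)/\delta,$$

where $y^\perp$ is a standard Gaussian vector orthogonal to the range of $O$. This $\varphi$ has the required law, and $\rho\,\varphi^\top w=y^\top s$. ∎

Write $(S_\beta f)(u)=\mathbb Ef(u+\nu')$ for $\nu'\sim\mathcal N(0,\beta^2)$. Suppose we keep a sample from Lemma 1 with probability $f(b)$. This weights $\varphi$ by $(S_\beta f)(\rho\varphi^\top w)$.

We want the weights in Equation 3. They vanish at certain points, whereas smoothing a nonnegative function fills in its zeros. The second lemma overcomes this by using higher and higher frequencies near the zeros. Its telescoping resembles the classical expansion of a parabola into dilated tent functions.

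**Lemma 2.** For $0<\beta\le1/20$ there are efficiently computable 1-periodic functions $f_m:\mathbb R\to[0,1]$, $m\ge0$, such that uniformly in $u$,

$$\sum_{m\ge0}4^{-m}(S_\beta f_m)(2^mu)=\frac14\sin^2(\pi u)+O\big(e^{-1/(400\beta^2)}\big).\tag{4}$$

*Proof:* Put $\omega_m=2\pi/2^m$ and

$$c_{m,\sigma}(u)=\tfrac12\big(1-e^{\omega_m^2\sigma^2/2}\cos\omega_mu\big).$$

These functions are even, and increasing on $[0,\frac12]$. Direct calculation gives

$$S_{\sqrt3\beta}\,c_{m,2\beta}=c_{m,\beta},\qquad c_{m+1,2\beta}(2u)=c_{m,\beta}(u).\tag{5}$$

Since $2\omega_m^2\beta^2\le0.2\cdot4^{-m}$ and $1-\cos t\le t^2/2$, we also have

$$-\tfrac18\,4^{-m}\le c_{m,2\beta}(u)\le13u^2\,4^{-m}.\tag{6}$$

Let $d(u)$ be the distance from $u$ to the nearest integer. Define the even, 1-periodic functions

$$g_m(u)=c_{m,2\beta}(d(u)),\qquad h_m(u)=(S_{\sqrt3\beta}\,g_m)(u)-g_{m+1}(2u).$$

Put $F_m=S_{2\beta}\,g_m$. Then

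$$(S_\beta h_m)(u)=F_m(u)-F_{m+1}(2u).$$

Because $g_0=c_{0,2\beta}$, we have $F_0(u)=\sin^2(\pi u)$. By Equation 6, $F_m\to0$ uniformly. The sum therefore telescopes:

$$\sum_{m\ge0}(S_\beta h_m)(2^mu)=\sin^2(\pi u).\tag{7}$$

Equation 6 also gives $h_m\le4^{1-m}$. We claim that

$$h_m\ge-O(E_m),\qquad E_m=4^{-m}e^{-1/(400\beta^2)}.$$

It suffices to take $u\in[0,\frac12]$. By Equation 5,

$$h_m(u)=\mathbb E\,g_m(u+\gamma)-c_{m,\beta}\big(\min(u,\tfrac12-u)\big),\qquad\gamma\sim\mathcal N(0,3\beta^2).$$

By Equation 6 and the Gaussian tail bound, the event $|\gamma|>\frac18$ contributes $O(E_m)$ to each of $\mathbb E\,g_m(u+\gamma)$ and $\mathbb E\,c_{m,2\beta}(u+\gamma)$. There are two cases.

If $u\le\frac38$, then $g_m(u+\gamma)=c_{m,2\beta}(u+\gamma)$ outside that event. Hence $\mathbb E\,g_m(u+\gamma)=c_{m,\beta}(u)+O(E_m)$, and the claim follows by monotonicity.

If $u\ge\frac38$, then $d(u+\gamma)\ge\frac14$ outside that event. Hence

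$$h_m(u)\ge c_{m,2\beta}(\tfrac14)-c_{m,\beta}(\tfrac18)-O(E_m).$$

The function $e^{t^2/2}\cos t$ decreases on $[0,\pi/2]$. Comparing its values at $\omega_m/8$ and $\omega_m/4$, and using $\beta\le\frac18$, gives

$$e^{2\omega_m^2\beta^2}\cos(\omega_m/4)\le e^{\omega_m^2\beta^2/2}\cos(\omega_m/8).$$

This says that $c_{m,2\beta}(\frac14)\ge c_{m,\beta}(\frac18)$, which proves the claim.

Set $f_m=4^{m-1}\max(h_m,0)$. It takes values in $[0,1]$, and evaluating it requires only a one-dimensional Gaussian integral. Equation 4 follows from Equation 7 and the claim. ∎

**Proof of Theorem 2**

Choose a uniformly random linear isometry $O:\mathbb R^n\to V$, once for the whole reduction. Then $w=Os/\sqrt n$ is uniform on the unit sphere of $V$. Take $\beta=\sqrt2\alpha$ in Lemma 2, so that its error is $O(e^{-3n})$. Each input sample is used in one *trial*:

1. Draw independently a uniform bit $z$, an odd $j\ge1$ with probability $8/(\pi j)^2$, and $m\ge0$ with probability $\frac34\,4^{-m}$. Put $l=2^mj$.
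2. Apply Lemma 1 with $\rho=lr/2$. If it fails, end the trial.
3. Output $(\varphi,z)$ with probability $f_m\big(b+l(\varphi^\top v_0+1-z)/2\big)$.

At a cost of $O(e^{-3n})$ per trial, we may assume that Lemma 1 holds exactly. The probability of passing step 2, and the law of $\varphi$, then do not depend on $(z,j,m)$.

Suppose the input consists of LWE samples, and fix $s$ and $O$. The argument of $f_m$ equals $lt+\nu'$ modulo 1, where $t=(\varphi^\top v+1-z)/2$. Given $(\varphi,z)$, Equations 4 and 3 show that step 3 produces an output with probability

$$\sum_{j\text{ odd}}\frac8{\pi^2j^2}\sum_{m\ge0}\frac34\,4^{-m}(S_\beta f_m)(2^mjt)=\frac3{16}\,W(z|\varphi^\top v)+O(e^{-3n}).\tag{8}$$

So a trial produces an output with probability $\frac3{64}+O(e^{-3n})$. That output is within $O(e^{-3n})$ of a pair $(\varphi,Z)$ from the real view with difference $v$.

Suppose instead that the input consists of null samples. The argument of $f_m$ is then uniform and independent of $(\varphi,z)$. The output probability in step 3 is the average of Equation 8 over $t\in[0,1]$, whatever $(\varphi,z)$ is. So a trial again produces an output with probability $\frac3{64}+O(e^{-3n})$, and that output is a pair from the ideal view.

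In both cases the trials are independent given $s$ and $O$. By a Chernoff bound, $200(J+n)$ trials give at least $J$ outputs, except with probability $O(e^{-3n})$. Take the first $J$ outputs $(\varphi_i,z_i)$. Choose $\mathbf Q(x_2)$ uniformly, set $Q^i(x_1)=Q^i(x_2)+z_i \bmod 2$, and run the given test. The total error is $O((J+n)e^{-3n})=O(J4^{-n})$. ∎

### C. Larger moduli and released biases

For $k=2$, the function $W(z|\cdot)$ vanishes only at isolated points. For $k\ge3$ it vanishes on an interval, and this defeats the method.

Consider trials as above, with arbitrary positive integer frequencies and arbitrary acceptance functions of the phase. Given the output $z=0$, they weight $\varphi$ in proportion to $p(\varphi^\top v/k)$, where $p$ is a probability density on $[0,1]$ of the form

$$p(t)=\sum_{l\ge1}(S_\beta f_l)(lt),\qquad f_l\ge0\text{ and 1-periodic}.\tag{9}$$

The real view requires $p_k(t)=kW(0|kt)$. Equation 8 shows that $p_2$ can be approximated within $e^{-\Omega(1/\beta^2)}$.

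**Proposition 1.** For each $k\ge3$ there is $c>0$ such that, for all small $\beta$, every density of the form (9) satisfies

$$\|p-p_k\|_1\ge c\,\beta^2/\ln(1/\beta).$$

*Proof:* Let $\epsilon=\|p-p_k\|_1$. The density $p_k$ vanishes on an arc of length at least $\frac13$. For $l\ge3$, this arc contains $\lfloor l/3\rfloor\ge l/5$ full periods of the $l$-th term. These terms therefore have total mass at most $5\epsilon$.

The terms with $l\le2$ contribute at most $e^{-\pi^2\beta^2m^2/2}$ in absolute value to the $m$-th Fourier coefficient of $p$. The $m$-th coefficient of $p_k$ is $\mathrm{sinc}^2(m/k)$. Hence

$$\mathrm{sinc}^2(m/k)\le6\epsilon+e^{-\pi^2\beta^2m^2/2}.$$

Take the least $m\ge\beta^{-1}\sqrt{\ln(1/\beta)}$ with $m\equiv\lfloor k/2\rfloor\pmod k$. The left side is at least $3k^2/(4\pi^2m^2)$, and the last term is at most $\beta^4$. ∎

This limits the method and is not an attack. A weaker guarantee holds for every $k$, even when the whole key is released. It is a routine combination of [8] with the rounding argument of [11], and we include it for comparison.

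**Proposition 2.** Let $(n,q,\alpha)$ be admissible. Let $x=x_0+rw$, with $x_0$ fixed, $\dim V\ge n$ and $r\ge\frac{k\delta}4\sqrt{n\ln(5n)}$. Suppose a test that is given $(\Phi,\mathbf U)$ distinguishes $\mathbf Q(x)$ from a uniform string with advantage $\epsilon$. Then it yields a test against $\mathrm{LWE}(n,q,\alpha)$ with advantage at least $\epsilon-2kJ\alpha-O(J4^{-n})$, using $O(J+n)$ samples and polynomial time per sample.

*Proof:* Choose $O$ as before, and apply Lemma 1 with $\rho=r/k$ to obtain $J$ pairs $(\varphi,b)$. For each pair, draw $U$ and output $\varphi$, $U$ and $\lfloor kb+\varphi^\top x_0+U\rfloor \bmod k$. On null samples this symbol is uniform and independent of $(\varphi,U)$. On LWE samples it differs from $Q(x)$ with probability at most $k\,\mathbb E|\nu'|\le2k\alpha$, because $U$ is uniform. ∎

## IV. Applying the Results

To turn Theorem 2 into a radius, we need a quantitative assumption.

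**Hypothesis.** For every $\epsilon'>0$ and all large $n$, no circuit of size $2^{n^{1-\epsilon'}}$ has advantage $2^{-n^{1-\epsilon'}}$ against $\mathrm{LWE}\big(n,\lceil50n^{3/2}\rceil,1/(50\sqrt n)\big)$.

The fastest algorithm we know of for such instances takes time $2^{O(n/\log\log n)}$ [15].

**Corollary.** Fix $\epsilon>0$ and $A\ge1$. Consider the isotropic case with $k=2$, $(\ln J)^{1+\epsilon}\le N\le J^A$, and data of bit length at most $J^A$. As $J\to\infty$:

- (a) If $r\le\frac\delta4\sqrt{\ln J}$, counting matching hashes achieves advantage $1-o(1)$, even without $\Phi$.
- (b) Under the Hypothesis, if $r\ge\delta(\ln J)^{1/2+\epsilon}$, every circuit of size $J^A$ has advantage at most $J^{-A}$, even with $\Phi$.

*Proof:* (a) By Equation 2, the hashes match independently, each with probability at least

$$\frac12+\frac4{\pi^2}e^{-\pi^2r^2/(2\delta^2)}\ge\frac12+0.4\,J^{-0.31}.$$

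This bias is much larger than $J^{-1/2}$.

(b) Take $n=\lceil(\ln J)^{1+\epsilon}\rceil$. For large $J$ the conditions of Theorem 2 hold, and $J4^{-n}=o(J^{-A})$. A circuit violating (b) would give a circuit of size $J^{O(1)}$ with advantage at least $J^{-A}/2$ against LWE. This contradicts the Hypothesis for any $\epsilon'$ with $(1+\epsilon)(1-\epsilon')>1$. ∎

For example, take $k=2$ and $J=N^2$ with $N$ large. An unbounded Bob detects distances as large as $\delta e^{0.19N}$. Under the Hypothesis, an efficient Bob reaches only $\delta(\ln N)^{1/2+o(1)}$.

The guarantee extends to the multi-party setting proposed in [1]. Suppose $M$ users share $\Phi$, keep independent private biases, and each hash one pair with an independent direction $w$. Replace their hashes by uniform strings one user at a time, letting the reduction simulate the other users. Theorem 2 then holds with $\epsilon$ replaced by $\epsilon/M$, at the extra cost of computing those users' hashes.

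## V. Conclusion

For a pair of vectors whose difference has a random direction, publishing the projections of SMH makes the information theoretic radius exponential in $J/N$, with exponent $\ln k-\frac12$. For $k=2$, in the range of dimensions and under the LWE hypothesis of Section IV, the radius of an efficient observer remains $\delta(\ln J)^{1/2+o(1)}$, and the exponent cannot be lowered.

We have not obtained this sharp computational guarantee for $k\ge3$, for released biases, or for three or more vectors under one bias. Proposition 2 gives a weaker guarantee in the first two cases. Proposition 1 shows that improving it for $k\ge3$ needs more than mixing frequencies.
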